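# Multilinear PageRank in the unique regime: a proof by overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gleich, Lim, and Yu proved that the multilinear PageRank equation of an order-$m$ stochastic tensor, with a stochastic teleportation vector, has exactly one stochastic solution when $0\le\alpha<1/(m-1)$. We give a shorter proof. Evaluating the PageRank map at the entrywise minimum of two distinct stochastic vectors shows that, in this regime, the map increases the mass they share. Both uniqueness and existence follow from that one inequality. The proof needs no norm estimate, induction, iteration, or fixed-point theorem, and it includes the known boundary case $\alpha=1/(m-1)$ for $m\ge3$. In the same range, the inequality gives attainable error bounds for the fixed-point and shifted fixed-point iterations.

## 1. Introduction

PageRank scores the nodes of a graph by the long-run behavior of a surfer who follows a link with probability $\alpha$ and otherwise restarts from a distribution $\mathbf v$ [12]. The scores solve a linear system, and they are unique for every $\alpha<1$. If the surfer's next step depends on the last $m-1$ states, the stationary distribution has $n^{m-1}$ entries. Gleich, Lim, and Yu [5] avoid storing it by using a rank-one approximation of Li and Ng [9]. This leads to the *multilinear PageRank* equation

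$$
\mathbf x=\alpha\mathbf R(\underbrace{\mathbf x\otimes\cdots\otimes\mathbf x}_{m-1\text{ terms}})+(1-\alpha)\mathbf v,
$$

where $\mathbf R$ is a column stochastic $n\times n^{m-1}$ matrix.

This equation can have several stochastic solutions. The main theorem about it, [5, Theorem 4.3], says that there is exactly one when $\alpha<1/(m-1)$. We know of two kinds of proof. The original one estimates the 1-norm of a difference of Kronecker products, and sharper tensor-dependent conditions have since been found [4, 8]. The second is due to Meini and Poloni [11] for $m=3$ and is written out for general $m\ge 3$ by Bucci and Poloni [1]. It constructs a minimal nonnegative solution as the limit of an increasing iteration, and it also covers $\alpha=1/(m-1)$.

In this paper, we replace both the norm estimate and the iteration by a single evaluation of the map at the entrywise minimum of two vectors (Section 3.1). Uniqueness becomes a finite algebraic argument. Existence needs one further fact: a continuous function on the probability simplex attains its maximum.

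The theorem is known, including its boundary case, and our contribution is the proof. We use the same two properties of the map as [1, 11], together with two classical ideas from coupling and from metric fixed-point theory. Section 3.3 gives the credits and compares the proofs. In Section 4, we recover the convergence theorems of [5] for the fixed-point and shifted iterations.

## 2. Background

### 2.1. Notation

Fix integers $n\ge1$ and $m\ge2$. We write $\mathbf e$ for the all-ones vector and $\otimes$ for the Kronecker product. Inequalities and minima of vectors are entrywise. A vector is *stochastic* if it is nonnegative and its entries sum to $1$.

An order-$m$, $n$-dimensional tensor $\underline{\mathbf P}$ is stochastic if it is nonnegative and every sum over its first index is $1$. Equivalently, its $n\times n^{m-1}$ flattening $\mathbf R$ along the first index has stochastic columns.

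### 2.2. Multilinear PageRank

**Definition 2.1 (Multilinear PageRank [5]).** Let $\mathbf R$ be the flattening of an order-$m$ stochastic tensor, let $\mathbf v$ be stochastic, and let $0\le\alpha<1$. A *multilinear PageRank vector* is a stochastic fixed point of

$$
f(\mathbf x)=\alpha\mathbf R(\underbrace{\mathbf x\otimes\cdots\otimes\mathbf x}_{m-1\text{ terms}})+(1-\alpha)\mathbf v .
$$

The entries of the Kronecker product sum to $(\mathbf e^T\mathbf x)^{m-1}$, and multiplication by $\mathbf R$ preserves sums. Hence

$$
\mathbf e^Tf(\mathbf x)=g(\mathbf e^T\mathbf x),\qquad\text{where } g(s)=\alpha s^{m-1}+1-\alpha. \tag{2.1}
$$

In particular, $f$ sends stochastic vectors to stochastic vectors.

## 3. Existence and uniqueness

Our goal is the following result.

**Theorem 3.1.** *Let $\underline{\mathbf P}$ be an order-$m$ stochastic tensor, let $\mathbf v$ be a stochastic vector, and let $0\le\alpha<1$. If $\alpha\le 1/(m-1)$, then there is exactly one multilinear PageRank vector.*

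### 3.1. The proof

Define the *overlap* of two stochastic vectors as the mass they share:

$$
\omega(\mathbf x,\mathbf y)=\sum_i\min(x_i,y_i).
$$

If $\mathbf x\ne\mathbf y$, then $y_i<x_i$ for some $i$, and so $\omega(\mathbf x,\mathbf y)<1$.

**Lemma 3.2.** *Under the hypotheses of Theorem 3.1, any two distinct stochastic vectors satisfy*

$$
\omega(f(\mathbf x),f(\mathbf y))>\omega(\mathbf x,\mathbf y).
$$

*Proof.* Let $\mathbf z=\min(\mathbf x,\mathbf y)$, whose sum is $s=\omega(\mathbf x,\mathbf y)<1$. The entries of $f$ are polynomials with nonnegative coefficients, so $f(\mathbf z)\le f(\mathbf x)$ and $f(\mathbf z)\le f(\mathbf y)$. By (2.1),

$$
\omega(f(\mathbf x),f(\mathbf y))\ \ge\ \mathbf e^Tf(\mathbf z)\ =\ g(s)\ =\ s+(1-s)\bigl[1-\alpha(1+s+\cdots+s^{m-2})\bigr]. \tag{3.1}
$$

The bracket is positive: for $m=2$ it equals $1-\alpha$, and for $m\ge3$ the sum in parentheses is less than $m-1$. ∎

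*Proof of Theorem 3.1.* Applying $f$ leaves the overlap of two stochastic fixed points unchanged, so they coincide by Lemma 3.2.

For existence, choose a stochastic $\mathbf x$ that maximizes the continuous function $\omega(\mathbf x,f(\mathbf x))$. If $f(\mathbf x)\neq\mathbf x$, then Lemma 3.2 gives $\omega(f(\mathbf x),f(f(\mathbf x)))>\omega(\mathbf x,f(\mathbf x))$, contrary to that choice. ∎

This completes the proof. Nothing below is needed for it.

### 3.2. The hypotheses

The inequality in (3.1) is tight, and the range of $\alpha$ cannot be enlarged without further assumptions on the data.

**Example 3.3.** Let $n=2$ and $\mathbf v=[1,0]^T$. Let the first column of $\mathbf R$ be $[1,0]^T$ and all other columns be $[0,1]^T$. For $0\le s\le 1$ and $\mathbf x=[s,1-s]^T$, we have

$$
f(\mathbf x)=[g(s),\,1-g(s)]^T,\qquad f(\mathbf v)=\mathbf v,\qquad \omega(\mathbf x,\mathbf v)=s .
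$$

Thus the pair $\mathbf x,\mathbf v$ gives equality in (3.1) for every $s$.

Now suppose that $1/(m-1)<\alpha<1$. The bracket in (3.1) is positive at $s=0$ and negative at $s=1$, so it vanishes at some $s\in(0,1)$. For that $s$, both $\mathbf x$ and $\mathbf v$ are multilinear PageRank vectors.

The scalar equation $g(s)=s$ behind this example is studied in [1, 11]. It is also the classical extinction equation for a branching process in which each individual has $m-1$ children with probability $\alpha$ and none otherwise.

**Remark 3.4.** The statement of [5, Theorem 4.3] asks only that $\mathbf v$ be nonnegative. This adds no cases. Summing the entries of the equation at a stochastic solution gives $1=\alpha+(1-\alpha)\mathbf e^T\mathbf v$, so such a solution can exist only if $\mathbf v$ is stochastic. The word "solution" there must mean "stochastic solution," as in [5, Definition 4.1]. For instance, with $n=1$, $m=3$, and $\alpha=1/4$, the equation $x=x^2/4+3/4$ has the two positive roots $1$ and $3$.

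### 3.3. Uniqueness via contractions and minimal solutions

The proof in [5] first bounds $\|\mathbf a\otimes\mathbf b-\mathbf c\otimes\mathbf d\|_1$ for stochastic vectors by splitting the difference algebraically. It extends the bound to any number of factors by induction and concludes that $f$ is a contraction. Existence comes from Brouwer's theorem, although Banach's would also serve. The contraction constant is $\alpha(m-1)$, so the boundary case is excluded. In Lemma 3.2 we never subtract two Kronecker products, and the number of factors enters only as an exponent.

The closest work is [1, 11]. The monotonicity of $f$ and the identity (2.1) are both central there. The proof in [1, Theorems 1–3] has four steps:

1. Locate the positive roots of $g(s)=s$.
2. Obtain a solution from Brouwer's theorem.
3. Show, by two inductions, that the iterates of $f$ starting from $\mathbf 0$ increase and stay below any such solution.
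4. Pass to the limit and compare sums.

One can avoid Brouwer's theorem here by also bounding the sums of the iterates, but the sequence and its limit remain. Their purpose is to produce a *solution* lying below two given solutions $\mathbf x$ and $\mathbf y$. Our simplification is that a vector $\mathbf z$ below both with $f(\mathbf z)\le\mathbf z$ is enough, and $\min(\mathbf x,\mathbf y)$ is such a vector without any construction. The longer argument does yield additional information, since it describes the minimal solution when $\alpha>1/(m-1)$.

Both of our remaining ingredients are classical. Comparing distributions through their common part is the idea behind maximal coupling and Doeblin's method [10]. In that language, (3.1) corresponds to the standard coupling estimate for product measures; see [6, Lemma 2.2] and [7, Section 1]. The entrywise minimum is also used in contraction estimates for nonlinear Markov chains [2]. The extremal choice in our existence step is the usual proof of Edelstein's theorem on compact spaces [3], phrased with overlaps in place of distances. We invoke none of these results, but the ideas come from them. We have not seen them combined in this way for multilinear PageRank.

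## 4. Algorithms in the unique regime

In [5], the Kronecker product estimate also gives convergence rates for the fixed-point and shifted fixed-point iterations. The overlap argument recovers these rates [5, Theorems 5.1 and 5.2] and reduces the worst-case error to a scalar recurrence. The choice $\gamma=0$ below is the fixed-point iteration.

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.1, and let $\mathbf x$ be the multilinear PageRank vector. For $\gamma\ge0$ and a stochastic $\mathbf x_0$, set $s_0=\omega(\mathbf x_0,\mathbf x)$ and*

$$
\mathbf x_{k+1}=\frac{f(\mathbf x_k)+\gamma\mathbf x_k}{1+\gamma},\qquad s_{k+1}=\frac{g(s_k)+\gamma s_k}{1+\gamma}.
$$

*Then $s_k\to1$, and*

$$
\|\mathbf x_k-\mathbf x\|_1\ \le\ 2(1-s_k)\ \le\ \left(\frac{\alpha(m-1)+\gamma}{1+\gamma}\right)^{k}\|\mathbf x_0-\mathbf x\|_1 .
$$

*For the problem in Example 3.3, the first inequality is an equality for every $k$ and every stochastic $\mathbf x_0$.*

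*Proof.* Write the two recurrences as $\mathbf x_{k+1}=f_\gamma(\mathbf x_k)$ and $s_{k+1}=g_\gamma(s_k)$. The map $f_\gamma$ has nonnegative coefficients, fixes $\mathbf x$, and satisfies $\mathbf e^Tf_\gamma(\mathbf z)=g_\gamma(\mathbf e^T\mathbf z)$. The iterates are therefore stochastic and, as in (3.1),

$$
\omega(\mathbf x_{k+1},\mathbf x)\ \ge\ \mathbf e^Tf_\gamma(\min(\mathbf x_k,\mathbf x))\ =\ g_\gamma(\omega(\mathbf x_k,\mathbf x)).
$$

Since $g_\gamma$ is a nondecreasing map of $[0,1]$ into itself, induction gives $\omega(\mathbf x_k,\mathbf x)\ge s_k$. Summing the identity $|a-b|=a+b-2\min(a,b)$ over the entries gives

$$
\|\mathbf x_k-\mathbf x\|_1=2\bigl(1-\omega(\mathbf x_k,\mathbf x)\bigr),
$$

which proves the first inequality, with equality at $k=0$.

For $0\le s\le1$ we have $1-g(s)=\alpha(1-s^{m-1})\le\alpha(m-1)(1-s)$. Hence

$$
1-s_{k+1}\le\frac{\alpha(m-1)+\gamma}{1+\gamma}\,(1-s_k),
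$$

and the second inequality follows.

The proof of Lemma 3.2 shows that $g(s)>s$ on $[0,1)$, and the same is then true of $g_\gamma$. So $s_k$ is nondecreasing, and its limit is a fixed point of $g_\gamma$ in $[0,1]$, which must be $1$.

Finally, in Example 3.3 the solution is $\mathbf x=[1,0]^T$. Then $\omega(\mathbf x_k,\mathbf x)$ is the first entry of $\mathbf x_k$, which obeys the same recurrence as $s_k$. ∎

## 5. Discussion

For $0\le\alpha<1$ with $\alpha\le1/(m-1)$, the multilinear PageRank map increases the overlap of any two distinct distributions, and this alone gives existence and uniqueness. The argument also explains the threshold. Two surfers whose distributions have overlap $s$ can be made to take the same step if they teleport, or if all $m-1$ of their sampled history states agree. That event has probability $g(s)$, which exceeds $s$ for all $s\in[0,1)$ precisely in the stated range.

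Our proof uses nothing about the tensor beyond stochasticity. By Example 3.3, any uniqueness result for larger $\alpha$ must use more information about the data, as the conditions in [4, 8, 9] do. We have not reproved those conditions or revisited the inner-outer, inverse, and Newton iterations of [5].

## References

Numbered statements from [1] and [5] refer to the arXiv versions.

[1] A. Bucci and F. Poloni, *A continuation method for computing the multilinear Pagerank*, arXiv:2102.12714, 2021.

[2] *Cross-Sarymsakov conditions for ergodicity of nonlinear Markov chains*, arXiv:2612.09423, 2026.

[3] M. Edelstein, *On fixed and periodic points under contractive mappings*, J. London Math. Soc., 37 (1962), pp. 74–79.

[4] D. Fasino and F. Tudisco, *Ergodicity coefficients for higher-order stochastic processes*, arXiv:1907.04841, 2019.

[5] D. F. Gleich, L.-H. Lim, and Y. Yu, *Multilinear PageRank*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 1507–1541; arXiv:1409.1465.

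[6] A. Kontorovich, *Obtaining measure concentration from Markov contraction*, Markov Process. Related Fields, 18 (2012), pp. 613–638.

[7] A. Kontorovich, *On the tensorization of the variational distance*, arXiv:2409.10368, 2024.

[8] W. Li, D. Liu, M. K. Ng, and S.-W. Vong, *The uniqueness of multilinear PageRank vectors*, Numer. Linear Algebra Appl., 24 (2017), e2107.

[9] W. Li and M. K. Ng, *On the limiting probability distribution of a transition probability tensor*, Linear Multilinear Algebra, 62 (2014), pp. 362–385.

[10] T. Lindvall, *Lectures on the Coupling Method*, Wiley, New York, 1992.

[11] B. Meini and F. Poloni, *Perron-based algorithms for the multilinear PageRank*, Numer. Linear Algebra Appl., 25 (2018), e2177; arXiv:1704.08072.

[12] L. Page, S. Brin, R. Motwani, and T. Winograd, *The PageRank citation ranking: Bringing order to the web*, Tech. Report 1999-66, Stanford University, 1999.
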